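# Nogood Search with Bounded Memory Needs Stretched-Exponentially Many Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 0-1 problem described by $N$ hidden nogood clauses can be solved with $N+1$ oracle calls if every clause returned is kept. Resolution Search keeps only a few clauses. We prove that no way of managing a small memory can make up for the others. For large $n$ and $n\le s\le 2^{n^{1/200}}$, we construct problems with $n$ variables and at most $2^{(\log s)^4}$ clauses on which every randomized procedure retaining $s$ bits between calls needs more than $2^{n^{1/25}}$ calls. The procedure sees the clauses only through the oracle, but the oracle accepts fractional points and returns all violated clauses. When $s$ is polynomial in $n$, the number of clauses is quasi-polynomial, and the same problems are solved in quasi-polynomial time once the memory limit is lifted.

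**Keywords.** Resolution Search, nogood clauses, separation oracle, time-space trade-offs.

## 1. Introduction and general concepts

We study the problem

$$\text{find } x\in\{0,1\}^n \text{ covered by no clause of } \mathcal N, \tag{P}$$

where $\mathcal N$ is a set of $N$ nogood clauses, that is, forbidden partial assignments. The set $\mathcal N$ is not given. Its clauses are discovered by submitting points to an oracle.

A naive procedure stores every clause it receives and always submits a point that the stored clauses do not cover. Each failure brings a new clause, so $N+1$ calls suffice. Ginsberg's dynamic backtracking [8] and Chvátal's Resolution Search [6] remain complete while storing only a small family of clauses. Posta, Ferland and Michelon [13] extended Resolution Search to arbitrary discrete problems, and made the procedure *obstacle* that supplies the clauses almost a black box. They set the naive procedure aside because its next point is hard to compute. Their convergence bound is the size of the search space, and they suggest short-term and long-term memories as ways of saving calls. This raises a basic question. Can some rule for keeping, combining or compressing clauses come close to the $N+1$ calls of the naive procedure with memory polynomial in $n$?

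Bei, Chen and Zhang [2] studied hidden clauses without a memory limit. Beame, Beck and Impagliazzo [1] proved superpolynomial trade-offs for procedures restricted to resolution. For unrestricted procedures, trade-offs between memory and oracle calls have been developed in convex optimization, beginning with Marsden et al. [11] and continuing in [3, 12]. Recently Yu and Blanchard [16] obtained exponential trade-offs for feasibility at high accuracy. These convex lower bounds necessarily stop at the polynomial memory used by cutting-plane methods.

In this paper we answer the question negatively. For every polynomial memory bound, we construct instances with $N\le 2^{O(\log^4 n)}$ that require more than $2^{n^{1/25}}$ calls (Theorem 1). Thus the number of calls exceeds every quasi-polynomial in $N$. The result uses no complexity assumption and allows unlimited computation between calls. It also does not depend on an unhelpful choice of clause, since the oracle returns every clause violated by any point of $[0,1]^n$.

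Several tools are borrowed. The union bound over memory states at the start of a time interval is due to Borodin and Cook [4]. Multiplying a loss through successive layers is familiar from pebbling [10] and from [3], and random labels are used to enforce pebbling in [7]. We use the expanders of Guruswami, Umans and Vadhan [9]. Working on encoded data one direction at a time appears in [14], and using a few symbols to single out a codeword from a list appears in [15]. The new ingredient is the network of Sections 3 and 4, which prevents a procedure from profitably combining pieces of different partial solutions.

### 1.1. Example

Split the variables into two blocks $y,y'$ and choose secret strings $\kappa,\kappa'$. For each coordinate $i$, take the clauses

$$\{y_i\ne\kappa_i\}\qquad\text{and}\qquad\{y=\kappa,\ y'_i\neq\kappa'_i\}.$$

The clauses covering $(0,0)$ disclose $\kappa$. Those covering $(\kappa,0)$ then disclose $\kappa'$. A clause of the second kind covers a point only if the point contains $\kappa$, so $\kappa$ acts as a key. Our instances contain more keys than a procedure can remember.

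### 1.2. Definitions

Logarithms are in base 2, and $[b]=\{1,\dots,b\}$.

**Definition 1.** A **clause** $S$ is a set of literals $x_i$ or $1-x_i$ on distinct variables. It **covers** the 0-1 points at which all its literals equal 1. A 0-1 point is **feasible** if no clause of $\mathcal N$ covers it.

**Definition 2.** A **probe** at $\xi\in[0,1]^n$ returns the set of all $S\in\mathcal N$ for which $\xi$ violates the inequality

$$\sum_{\gamma\in S}(1-\gamma(\xi))\ge1 .$$

These inequalities are the usual linear formulation of (P). At a 0-1 point, a probe returns all covering clauses.

**Definition 3.** A **procedure with memory $s$** has a state in $\{0,1\}^s$. At each step it chooses a probe from its state, and then a new state from the old state and the answer. Both choices are arbitrary functions, which may also depend on the step number and on a random string independent of the instance. It **finds** a feasible point if it probes one.

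Requiring the output to be probed adds at most one step.

## 2. Outline of the construction

Throughout, $n$ is sufficiently large and $s$ is an integer with $n\le s\le2^{n^{1/200}}$. Let $\lambda=\lceil4\log s\rceil$. Let $b$ be the power of two with $\lambda^6/2<b\le\lambda^6$, and let $m$ be the largest integer with $\lambda^m\le n^{1/21}$. Put

$$c=\lambda\log b,\quad D=\lambda^m,\quad R=b^m,\quad r=s+n^3,\quad t=100Rr,$$
$$\eta=4/\lambda^2,\qquad \delta=10^{-4},\qquad \theta=(1-\eta)^{-m}.$$

These parameters satisfy

$$4\le m\le\lambda,\quad n^{1/24}\le D\le n^{1/21},\quad D\le R\le D^6,\quad \theta^{-1}\ge1-\delta,\quad 4t\le2^\lambda. \tag{1}$$

We first generalize the example of Section 1.1.

**Definition 4.** A **network** is an acyclic directed graph whose vertices are called **gates**. Each gate has a finite set of **values** and a finite set of **rules**. A rule specifies a value of each input gate, called a **premise**, and a value of the gate itself, called the **conclusion**. Each rule is **live** or **dead**. Each value $y$ of a gate $v$ has a **key** $\kappa(v,y)\in\{0,1\}^D$.

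A **derivation** selects one live rule at every gate so that each premise equals the conclusion selected at the corresponding input.

The graph and the rules are public, meaning that a procedure may depend on them. The keys and the set of dead rules are hidden.

Suppose there are $g$ gates, each with at most $2^k$ rules, and that $g(k+D)\le n$. Give every gate a rule field of $k$ variables and a key field of $D$ variables. Any remaining variables are unused. The **trigger** of a rule $\rho$ at $v$ is the partial assignment that writes $\rho$ in the rule field of $v$ and writes the key of each premise in the key field of the corresponding input. The set $\mathcal N$ consists of the following clauses.

- Public clauses forbid each unused rule number. For each arc, they also forbid each pair of rules whose conclusion and premise disagree.
- For each dead rule, its trigger is a clause.
- For each live rule at $v$ with conclusion $y$, and each $i\in[D]$, there is a clause made of the trigger and the literal stating that bit $i$ of the key field of $v$ differs from bit $i$ of $\kappa(v,y)$.

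There are at most $3n^24^k$ clauses. By induction along the graph, a point is feasible exactly when its rule fields describe a derivation and its key fields contain the keys of the conclusions.

**Definition 5.** A **trial** consists of a rule and a guess for the key of each premise. Its answer says which guesses are correct. If all are correct, it also says whether the rule is live, and if so it returns the key of the conclusion.

**Proposition 1.** *The answer to a probe at $\xi$ is determined by the answers to at most $(n+1)g$ trials, which depend only on $\xi$ and the public data.*

PROOF. Round $\xi$ to a nearest 0-1 point $x$. A literal that is false at $x$ contributes at least $1/2$ to the sum in Definition 2. A violated clause therefore has at most one such literal, so it covers $x$ or one of its $n$ neighbours.

For each of these $n+1$ points and each gate holding a valid rule number, try that rule with the keys written at its inputs. The answers determine all hidden clauses covering these points. It remains to retain those violated by $\xi$ and to add the violated public clauses. □

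We attach these trials, in a fixed order, to every probe. Within a trial, the guesses are examined one at a time before any key is returned. A probe involves at most $n^3$ guesses and returned keys in total.

**Definition 6.** Let $I$ be an interval of consecutive probes. The **list** $L_v$ of a gate $v$ consists of the values whose key is correctly guessed or returned during $I$. A pair $(v,y)$ with $y\in L_v$ is **exceptional** if its key first occurs in $I$ as a correct guess.

Every listed value that is not exceptional is the conclusion of a live rule whose premises are listed. Exceptional pairs account for keys remembered from before the interval, and we shall see that there are few of them.

Our network carries a long message through $D$ rounds, each of which rejects most messages. To keep $N$ small, a rule can involve only a short piece of the message. A procedure may therefore try to combine keys belonging to different messages.

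**Example 1.** Suppose a gate has two inputs, and one rule for each pair of input values, with that pair as conclusion. Then $K$ keys at each input give access to $K^2$ keys at the gate. □

We shall form pairs without this growth. As a result, the lists of an interval shrink by a constant factor from one round to the next, up to an additive term, as long as they have total size at most $t$. Merging neighbouring intervals then gives the lower bound.

## 3. Lossless structure

All matrices are over $\mathbb F_2$.

**Definition 7.** A **condenser** is a family $G_1,\dots,G_b$ of $c\times c\lambda$ matrices of rank $c$ with the following property. For every set $\mathcal Y$ of at most $2^\lambda$ matrices having $c\lambda$ rows and a common number of columns,

$$\frac1b\sum_{a=1}^b|\{G_aY:Y\in\mathcal Y\}|\ge(1-\eta)|\mathcal Y| .$$

The number of columns is unrestricted. Multiplying every $G_a$ on the right by the same invertible matrix gives another condenser.

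**Proposition 2.** *A condenser exists.*

PROOF. We use Theorem 3.3 of [9]. Let $E$ be irreducible of degree $d$ over $\mathbb F_b$. Join each polynomial $f$ of degree less than $d$ to the $b$ tuples

$$\big(a,\ f(a),\ (f^h\bmod E)(a),\ \dots,\ (f^{h^{\lambda-1}}\bmod E)(a)\big),\qquad a\in\mathbb F_b .$$

The theorem states that any $K\le h^\lambda$ polynomials have at least $(b-(d-1)(h-1)\lambda)K$ neighbours.

Take $h=2$ and $d=\lambda^2$. For fixed $a$, the last $\lambda$ coordinates are $\mathbb F_2$-linear in $f$, as observed in [5]. They define a $c\times c\lambda$ matrix $G_a$. If necessary, enlarge its row space to dimension $c$, which cannot decrease the size of an image. The inequality of Definition 7 now holds for sets of single columns, with $\eta_0=\lambda^3/b$ in place of $\eta$.

For general $\mathcal Y$, regard each matrix as the word formed by its columns, and consider the prefix tree of these words. At any node, order the outgoing edges by the numbers $n_1\ge n_2\ge\cdots$ of words below them. Call an edge *lost for $a$* if its column has the same image under $G_a$ as the column of an earlier edge at that node. Let $p_i$ be the fraction of indices $a$ for which edge $i$ is lost.

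We have $p_1=0$. For $J\ge2$, the single-column inequality gives $p_1+\dots+p_J\le\eta_0J\le2\eta_0(J-1)$. Summation by parts yields

$$\sum_i n_ip_i\le2\eta_0\sum_{i\ge2}n_i .$$

Following an edge other than the first at least halves the number of words, so each word follows at most $\lambda$ such edges. Summing over all nodes, the average number of words that use a lost edge is at most $2\eta_0\lambda|\mathcal Y|\le\eta|\mathcal Y|$. The remaining words have distinct images, as is seen at the first column where two of them differ. □

**Definition 8.** A **message** $M$ is an array of $c\times c$ matrices $M(i)$, indexed by $i=(i_1,\dots,i_m)\in[\lambda]^m$. It has $D$ entries. Its **mirror** is the message

$$M^*(i_1,\dots,i_m)=M(i_m,\dots,i_1)^{\mathsf T}.$$

An **encoding** $\varphi$ is specified by $m$ condensers $G^1,\dots,G^m$. Split each $G^h_a$ into square blocks $G^h_{a,1},\dots,G^h_{a,\lambda}$, and put

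$$\varphi_w(M)=\sum_{i\in[\lambda]^m}G^1_{w_1,i_1}\cdots G^m_{w_m,i_m}\,M(i),\qquad w\in[b]^m .$$

An **item** is a pair $(w,y)$ with $y$ a $c\times c$ matrix. The items of $M$ are the $R$ pairs $(w,\varphi_w(M))$.

**Proposition 3.** *Every encoding has the following properties.*

*(i) Any $K\le2^\lambda$ messages have together at least $(1-\delta)RK$ distinct items.*

*(ii) Given $Z\le t$ items, at most $3Z/R$ messages have at least $R/2$ of their items among them.*

PROOF. Arrange a message as a matrix whose $\lambda$ row blocks are indexed by $i_m$. Multiplication by $G^m_{w_m}$ sums out this index. On average over $w_m$, it preserves at least a fraction $1-\eta$ of the size of the set. For each $w_m$, repeat with $i_{m-1}$, and so on. The average size of the image under $\varphi_w$ is at least $(1-\eta)^mK$, which proves (i).

If $K\le2^\lambda$ messages have the property in (ii), then (i) gives $(1-\delta)RK\le Z+RK/2$. Hence $K\le3Z/R$. Since $3Z/R<2^\lambda$, there cannot be more such messages. □

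An encoding multiplies entries on the left. We next consider functions that multiply them on the right. The two operations commute, which lets us undo an encoding one index at a time while building the new function.

**Definition 9.** A **form** is a function

$$\psi(M)=\sum_{i\in[\lambda]^m}M(i)\,H^1_{i_1}\cdots H^m_{i_m},$$

where $H^h_1,\dots,H^h_\lambda$ have size $c_{h-1}\times c_h$, with $c_0=c$ and all $c_h\le2c$. It is **narrow** if all $c_h=c$.

**Remark 1.** We use four ways of obtaining forms.

- A single entry of $M$ is a narrow form, obtained with identity and zero matrices.
- $\varphi_w(M^*)^{\mathsf T}$ is a narrow form of $M$, as is seen by transposing the sum and reversing the indices.
- The contribution of one entry to a narrow form is a narrow form, obtained by replacing the unused matrices by zero.
- The juxtaposition $[\psi\mid\psi']$ and the sum $\psi+\psi'$ of two narrow forms are forms. Place the first matrices side by side and make the later ones block diagonal. For the sum, stack the last matrices vertically instead.

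We now compute a form $\psi$ from an encoding $\varphi$. For $0\le h\le m$ and $w=(w_{h+1},\dots,w_m)$, let

$$F^h_w(M)=\sum_i G^{h+1}_{w_{h+1},i_{h+1}}\cdots G^m_{w_m,i_m}\,M(i)\,H^1_{i_1}\cdots H^h_{i_h}.$$

Thus $F^0_w=\varphi_w$ and $F^m=\psi$. For $h\ge1$, let $Y_d$ be the sum of the terms with $i_h=d$, with their last factor $H^h_d$ omitted. Stack $Y_1,\dots,Y_\lambda$ into a $c\lambda\times c_{h-1}$ matrix $Y$. Then

$$F^{h-1}_{(a,w)}(M)=G^h_aY\quad(a\in[b]),\qquad F^h_w(M)=\sum_dY_dH^h_d. \tag{2}$$

**Definition 10.** The **transfer tree** for $\psi$ has a gate $(h,w)$ for each function $F^h_w$. Its leaves, those with $h=0$, are $R$ existing gates. Values are pairs consisting of a **tag** $\tau$ and a matrix. Tags are either $c\times c$ matrices or a single dummy symbol, which we omit.

For $h\ge1$, the inputs of $(h,w)$ are the gates $(h-1,(a,w))$, $a\in[b]$. There is one rule for every tag $\tau$ and every $c\lambda\times c_{h-1}$ matrix $Y$. Its premises are the values $(\tau,G^h_aY)$, and its conclusion is $(\tau,\sum_dY_dH^h_d)$. All these rules are live.

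By (2), leaf values $(\tau,\varphi_w(M))$ extend to a consistent choice of rules with root value $(\tau,\psi(M))$. The next proposition applies to arbitrary lists, which need not come from messages.

**Proposition 4.** *Fix an interval, a transfer tree and a tag $\tau$. Let $\ell_v$ count the values with tag $\tau$ in $L_v$, and let $\mu$ be the average of $\ell_v$ over the leaves. Let $e$ count the exceptional pairs with tag $\tau$ at the other gates of the tree. If $e\le t$ and $\ell_v\le t$ at every leaf, then*

$$\ell_{\rm root}\le\theta(\mu+e).$$

PROOF. Define $\mu_v$ and $e_v$ in the same way for the subtree rooted at $v$. We show by induction on the height $h$ of $v$ that $\ell_v\le(1-\eta)^{-h}(\mu_v+e_v)$. This is clear at a leaf.

Suppose that $e'$ of the values counted by $\ell_v$ are exceptional and $K$ are not. For each of the latter, choose a rule that concludes it from listed premises. These rules have $K$ distinct matrices $Y$. Apply Definition 7 to $\min(K,2^\lambda)$ of them. With the induction hypothesis, this gives

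$$(1-\eta)\min(K,2^\lambda)\le\frac1b\sum_{u\text{ input of }v}\ell_u\le(1-\eta)^{1-h}(\mu_v+e_v-e').$$

The minimum is thus at most $2\theta t<2^\lambda$, so it equals $K$. Adding $e'$ to the resulting bound on $K$ completes the induction. □

## 4. Passing through a round

Number the entries of a message from 1 to $D$, and fix encodings $\varphi^1,\dots,\varphi^{D+1}$. Round $j\in[D]$ receives a message $M$ in the encoding $\varphi=\varphi^j$. It passes on, in the encoding $\varphi^{j+1}$, the message $M'$ obtained by setting entry $j$ to zero. Each item of round $j$ is secretly declared **good** or **bad**.

### 4.1. The gates of a round

The round has $R$ input gates $\mathrm{In}^j_w$, with intended values $\varphi_w(M)$. The indices $w,z,z'$ below range over $[b]^m$.

**Step 1 - Pairing.** For each $z,z'$, build an untagged transfer tree on the input gates for the form $[\varphi_z(M^*)^{\mathsf T}\mid\varphi_{z'}(M^*)^{\mathsf T}]$. Call its root $\mathrm{Pair}_{z,z'}$. After transposing the two blocks, its intended value is $(\varphi_z(M^*),\varphi_{z'}(M^*))$. The first component now serves as a tag.

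**Step 2 - Decoding.** For fixed $z$, the gates $\mathrm{Pair}_{z,z'}$ hold a tagged encoding of $M^*$. Build on them a transfer tree for each entry of $M^*$. After transposing and renumbering, the roots are gates $\mathrm{Ent}_{z,d}$, $d\in[D]$. The intended value of $\mathrm{Ent}_{z,d}$ is the tag together with entry $d$ of $M$.

**Step 3 - Checking.** Fix $z$. Each of the $R+1$ functions $\varphi_w(M)$ and $\varphi_z(M^*)$ is a sum $\sum_d\Lambda_d(M_d)$ of linear functions of the entries $M_d$. Compute each sum by a chain of $D$ gates. The $d$-th gate takes premises $(\tau,\sigma)$ from the preceding gate and $(\tau,y)$ from $\mathrm{Ent}_{z,d}$, and concludes $(\tau,\sigma+\Lambda_d(y))$. The first gate has no preceding gate and uses $\sigma=0$.

For each $w$, add a gate $\mathrm{Check}_{z,w}$ with one rule for each $(\tau,y)$. Its premises are $(\tau,y)$ at the end of the chain for $\varphi_w(M)$, and $y$ at $\mathrm{In}^j_w$. Its conclusion is $\tau$. This rule is dead exactly when $(w,y)$ is bad. No other rule of the network is dead.

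Add also a gate $\mathrm{Out}_z$ with one rule for each $\tau$. Its premises are $\tau$ at every $\mathrm{Check}_{z,w}$, and $(\tau,\tau)$ at the end of the chain for $\varphi_z(M^*)$. Its conclusion is $\tau$.

**Step 4 - Re-encoding.** The gates $\mathrm{Out}_z$ hold an untagged encoding of $M^*$. By Remark 1, $\varphi^{j+1}_w(M')^{\mathsf T}$ is a form of $M^*$: it is the narrow form $\varphi^{j+1}_w(M)^{\mathsf T}$ plus the contribution of the erased entry. Build its transfer tree on the gates $\mathrm{Out}_z$. The root, with values transposed, is $\mathrm{In}^{j+1}_w$.

If all items of $M$ are good, the intended values are obtained by a consistent choice of live rules throughout the round. A round has $O(R^3)$ gates, and each gate has at most $2^k$ rules, where $k=3\lambda c^2$.

### 4.2. The lists of a round

For an interval $I$, say that an item $(w,y)$ of round $j$ is **listed** if $y$ belongs to the list of $\mathrm{In}^j_w$. Let $Z_j(I)$ be the number of listed items. Let $A_j(I)$ be the number of messages all of whose items in round $j$ are listed and good.

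**Proposition 5.** *If $I$ has $e\le r$ exceptional pairs and $Z_j(I)\le t$, then*

$$Z_{j+1}(I)\le0.51\,Z_j(I)+2R\,A_j(I)+3Re .$$

PROOF. Write $Z=Z_j(I)$, $A=A_j(I)$ and $\mu=Z/R+e$. By Proposition 4, every gate $\mathrm{Pair}_{z,z'}$ has at most $\theta\mu\le t$ listed values.

Fix $z$. Define the *weight* of a tag as the number of listed values with that tag at $\mathrm{Pair}_{z,z'}$, averaged over $z'$. The weights sum to at most $\theta\mu$. Call a tag *heavy* if its weight is at least $2/\theta$. There are at most $\theta^2\mu/2$ heavy tags. Call a tag *touched* if it occurs in an exceptional pair at a gate created for $z$ in Step 2 or 3. Here the values of $\mathrm{Check}_{z,w}$ and $\mathrm{Out}_z$ are their own tags. There are at most $e$ touched tags.

Let $\tau$ be listed at $\mathrm{Out}_z$ and be neither heavy nor touched. By Proposition 4, each gate $\mathrm{Ent}_{z,d}$ has fewer than two listed values with tag $\tau$. Since $\tau$ is not touched, we can trace it back from $\mathrm{Out}_z$ through live rules with listed premises. Hence each $\mathrm{Ent}_{z,d}$ has exactly one such value, and these values define a message $M$.

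For the tag $\tau$, all the chains therefore compute their sums on this same message. The rules at the gates $\mathrm{Check}_{z,w}$ show that all items of $M$ are listed and good. The rule at $\mathrm{Out}_z$ shows that $\tau=\varphi_z(M^*)$. Thus there are at most $A$ such tags, and

$$|L_{\mathrm{Out}_z}|\le\theta^2\mu/2+e+A .$$

This is at most $t$, because $A\le3t/R$ by Proposition 3(ii). Apply Proposition 4 to the $R$ trees of Step 4:

$$Z_{j+1}(I)\le R\theta\,(\theta^2\mu/2+2e+A).$$

Since $\theta\le1.001$, the stated bound follows. □

## 5. Complete instance and lower bound

The instance is generated as follows.

**Step 0 - Encodings.** Fix a condenser. Obtain each of the $m$ condensers of each encoding $\varphi^1,\dots,\varphi^{D+1}$ by multiplying it on the right by an independent, uniformly random invertible matrix.

**Step 1 - Network.** Give each gate $\mathrm{In}^1_w$ one live rule, without premises, for every $c\times c$ matrix. Append rounds $1,\dots,D$. These data are public.

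**Step 2 - Hidden data.** Declare each item of each round bad with probability $32/R$, and choose each key uniformly. All these choices are independent.

There are $g=O(DR^3)=O(D^{19})$ gates, and $k=O(\lambda^3\log^2\lambda)$ is at most $D$. Hence $g(k+D)\le n$, and

$$N\le3n^24^k\le N_0:=2^{(\log s)^4}.$$

We first show that the instance is easy when memory is not limited.

**Lemma 1.** *With probability $1-o(1)$ the instance is feasible, and a procedure that is given the public data finds a feasible point in time $N_0^{O(1)}$.*

PROOF. Fix $D$ distinct $c\times c$ matrices, and put $M^{D+1}=0$. For $j=D,\dots,1$, form $D$ candidates by placing these matrices in entry $j$ of $M^{j+1}$. Let $M^j$ be the first candidate whose items in round $j$ are all good. If every $M^j$ exists, the intended values of these messages give a derivation.

The candidates for round $j$ depend only on the randomness of later rounds. Consider the difference of two of them, and sum out its indices as in Proposition 3. At each stage, the random invertible matrix sends a given nonzero column to a uniformly random nonzero vector. This vector lies in the kernel of a given matrix of rank $c$ with probability at most $2^{-c}$. So two candidates share the item at a given $w$ with probability at most $m2^{-c}$.

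If no two candidates share an item, they succeed independently, each with probability $(1-32/R)^R\ge\exp(-64)$. The probability that some $M^j$ does not exist is therefore at most

$$D\big(D^2Rm2^{-c}+(1-\exp(-64))^D\big)=o(1).$$

The procedure visits the gates in topological order. For each rule whose premise keys are known, it probes a 0-1 point that contains the trigger and has zeros in the key field of the gate. The answer shows whether the rule is live and, if it is, gives the key of the conclusion. All of this is stored.

The procedure then repeats the selection above, accepting a candidate when each of its items has been found good through a live rule of a gate $\mathrm{Check}_{z,w}$. Every rule of the derivation of $M^1,\dots,M^D$ has been discovered, and each earlier candidate has a bad item. So it selects the same messages, and it knows all the required keys. □

For the lower bound, fix the public data and the random string of a procedure with memory $s$. Put $q=\lfloor D/4\rfloor$ and $Q=2^q$, and assume that the procedure makes exactly $Q$ probes.

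A **continuation** is the run obtained by starting at a prescribed step in a prescribed state and stopping after step $Q$. There are at most $Q2^s$ continuations. The whole run is one of them, and every interval of the actual run is an initial part of one of them. The starting state of a given continuation does not depend on the hidden data.

**Lemma 2.** *For $e\ge1$, a given continuation has at least $e$ exceptional pairs with probability at most $2^{-eD/2}$.*

PROOF. Fix which items are bad. The continuation makes at most $Qn^3$ guesses. Given the past, a key that has been neither returned nor correctly guessed is uniform among the strings not yet tried for it. Each guess thus creates an exceptional pair with conditional probability at most $p=1/(2^D-Qn^3)$. The probability of $e$ such events is at most $(Qn^3p)^e\le2^{-eD/2}$. □

**Lemma 3.** *Fix a continuation and a round $j$.*

*(i) With probability at least $1-2^{-r}$, every initial part $I$ with $Z_j(I)\le t$ satisfies*
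$$A_j(I)\le0.006\,Z_j(I)/R+r.$$

*(ii) For the entire continuation,*
$$\mathbb E\big[A_j\mathbf 1_{Z_j\le t}\big]\le0.003\,\mathbb E[\min(Z_j,t)]/R.$$

PROOF. Fix all hidden data except the good or bad status of the items of round $j$. A trial depends on the status of an item only after that item has been listed. We may therefore follow the continuation by listing items one at a time and exposing each status when its item is listed. Stop after $t$ items, or when the continuation ends.

Say that a message *starts* when the number of its listed items reaches $R/2$. At that moment, expose the status of all its items, without listing them. Messages that start together are treated one after another. Every message counted by $A_j(I)$, for $Z_j(I)\le t$, has started by the end of $I$.

Let $M_1,M_2,\dots$ be the messages in the order in which they start. Let $o_i$ count the items of $M_i$ that belong to an earlier message of this sequence, and let $B_i$ indicate that all items of $M_i$ are good. Just before $M_i$ is treated, at least $R/2-o_i$ of its statuses are unexposed. Distinguishing $o_i\le R/4$ from $o_i>R/4$, the conditional probability of $B_i=1$ is at most

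$$\pi_i=\exp(-8)+4o_i/R .$$

Suppose $Z\le t$ items have been listed and $K$ messages have started. Proposition 3 gives $K\le3Z/R$ and $\sum_{i\le K}o_i\le\delta RK$. Consequently

$$\sum_{i\le K}\pi_i\le(\exp(-8)+4\delta)K\le0.003\,Z/R. \tag{3}$$

At the stopping time we have $\mathbb E\sum B_i\le\mathbb E\sum\pi_i$, which proves (ii).

Since $1+\pi_i\le2^{2\pi_i}$, the process $2^{\sum_{i\le K}(B_i-2\pi_i)}$ is a nonnegative supermartingale with initial value 1. It reaches $2^r$ with probability at most $2^{-r}$. Together with (3), this proves (i). □

**Theorem 1.** *Let $n$ be sufficiently large and $n\le s\le2^{n^{1/200}}$. The random instance above has $n$ variables and at most $N_0=2^{(\log s)^4}$ clauses, and it has the following properties.*

*(a) With probability $1-o(1)$ it is feasible, and a procedure with unrestricted memory, given the public data, solves it in time $N_0^{O(1)}$.*

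*(b) Every procedure with memory $s$ that is given the public data and makes at most $2^{n^{1/25}}$ probes finds a feasible point with probability $o(1)$.*

*(c) There is an infeasible companion instance, with the same public data and at most $N_0$ clauses, such that every procedure as in (b) receives the same answers on both instances with probability $1-o(1)$.*

PROOF. Part (a) is Lemma 1. For (b), note that $Q\ge2^{n^{1/25}}$ by (1). Let $\mathcal G$ be the event that

- the whole run has no exceptional pair,
- every continuation has at most $r$ exceptional pairs, and
- the conclusion of Lemma 3(i) holds for every continuation and every round.

By Lemmas 2 and 3, the probability $\beta$ that $\mathcal G$ fails satisfies

$$\beta\le2^{-D/2}+Q2^s(D+1)2^{-r}\le2^{1-D/2}.$$

Suppose $\mathcal G$ holds. For every interval $I$ with $Z_j(I)\le t$, Proposition 5 gives

$$Z_{j+1}(I)\le0.6\,Z_j(I)+5Rr=0.6\,Z_j(I)+t/20. \tag{4}$$

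In particular $Z_{j+1}(I)\le0.65t$ and, if $j<D$, also $Z_{j+2}(I)\le0.44t$.

We claim that $Z_{2h+1}(I)\le t$ for every interval of $2^h$ probes, $0\le h\le q$. For $h=0$, a single probe lists at most $n^3\le t$ values. An interval of $2^{h+1}$ probes has two halves. By induction and (4), each half lists at most $0.44t$ items of round $2h+3$. The lists of the interval are the unions of the lists of its halves, which proves the claim.

From now on, $Z_j$ and $A_j$ refer to the whole run. By the claim and (4), on $\mathcal G$ we have $Z_j\le t$ for all $j\ge2q+1$. The whole run has no exceptional pair on $\mathcal G$, so Proposition 5 applies with $e=0$. Hence, for $2q+1\le j\le D$, we always have

$$\min(Z_{j+1},t)\le0.51\min(Z_j,t)+2RA_j\mathbf 1_{Z_j\le t}+t\,\mathbf 1_{\mathcal G\text{ fails}} .$$

Taking expectations and using Lemma 3(ii),

$$\mathbb E\min(Z_{j+1},t)\le0.6\,\mathbb E\min(Z_j,t)+t\beta .$$

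This recurrence is applied $D-2q\ge D/2$ times. Since $\log t\le\lambda\le D^{1/4}$,

$$\Pr[Z_{D+1}\ge1]\le t\,(0.6^{D/2}+3\beta)=o(1). \tag{5}$$

A probe at a feasible point includes a trial that returns a key at every gate, so it makes $Z_{D+1}\ge1$. The bound (5) is uniform in the public data and the random string. Averaging over them proves (b).

For (c), declare all rules of one gate $\mathrm{In}^{D+1}_w$ dead. No derivation remains, so the new instance is infeasible, and the number of clauses does not increase. The two instances give the same answers until some trial at that gate has all its guesses correct. In the original instance such a trial makes $Z_{D+1}\ge1$, so (5) applies. □

## 6. Storing nogood clauses

We return to Resolution Search on $\{0,1\}^n$, with literals as predicates. The objective is 0 at feasible points and $+\infty$ elsewhere. A path-like family then has at most $n$ clauses, so it occupies $O(n^2)$ bits together with the short-term memory of [13].

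A bound based on the linear relaxation can be computed by probes. Given a partial assignment, set the free variables to $1/2$ and probe. If nothing is violated, the relaxation is feasible. Otherwise a violated clause has no false literal and at most one free literal. It either proves infeasibility or forces one more variable. So $n+1$ probes decide the relaxation. The waxing and waning phases of Chvátal's *obstacle* use $O(n)$ such tests, and hence $O(n^2)$ probes per call.

**Corollary 1.** *There is a family of random instances with $n$ variables and at most $2^{\log^8n}$ clauses with the following property. Consider any implementation of Resolution Search that reaches the hidden data only through probes, makes polynomially many probes per iteration, and uses polynomial memory in total. To succeed with constant probability it needs $2^{\Omega(n^{1/25})}$ iterations, whatever its rules for branching, marking, recycling, restarting and long-term storage.*

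PROOF. Apply Theorem 1 with $s=\lfloor2^{\log^2n}\rfloor$, which eventually exceeds every polynomial. □

The same argument applies to dynamic backtracking, Branch and Bound, clause learning and constraint generation, under the same conditions on access and memory. On these instances the naive procedure needs only quasi-polynomially many probes. A large long-term memory can therefore bring a saving that no better use of a small memory can match.

The result has two limitations. It concerns clauses obtained through probes, and says nothing about a procedure that can read an arbitrary clause by its index. Also, the number of clauses is quasi-polynomial in the memory bound, because the gates hold matrices. We leave open whether a stretched-exponential bound holds for the probes of Definition 2 with polynomially many clauses. We have not tried to optimize the exponent $1/25$.
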